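\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Projecting with one square root: the real varieties of Euclidean distance degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies, in every dimension, the real algebraic varieties whose nearest point problem is solved by a quadratic equation. There are three families: Clifford bundles over spheres, linear images of cones over isoparametric focal sets, and one series of cuspidal cubic cones. As an application, the closed convex sets whose projection requires only rational operations, comparisons and one square root are determined. Every such projection is assembled from the norm reduction used for the monotone extended second-order cone and from a single exceptional formula, which belongs to a power cone with exponent $1/3$.
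\end{abstract}

\section{Introduction}
Our aim is to find all the sets onto which one can project by extracting a single square root. The starting point is the monotone extended second-order cone (MESOC)
$$
\{(x,u)\in\R^p\times\R^q:\ x_1\ge\cdots\ge x_p\ge\|u\|\}.
$$
Ferreira, Gao and N\'emeth \cite{FGN} reduced the projection of a point $(z,w)$ onto this cone to isotonic regression, the key step being to replace $(z,w)$ by $(z,\|w\|)$. Once $\|w\|$ is known, their method uses only rational operations and comparisons. The same holds for the Lorentz cone and for the extended second-order cone \cite{FN}. In all three cases the reason is rotational symmetry, and one would like to know whether there can be any other reason.

The algebraic form of the question concerns the Euclidean distance (ED) degree of \cite{DHOST}, which counts the complex critical points of the squared distance from a generic point to a variety. A formula with one square root forces this number to be at most two. Much is known about computing the ED degree of a given variety, see for example \cite{AH,DHOST,DLT,MRW}, and the polynomial satisfied by the distance is studied in \cite{OS}. We solve the inverse problem in its first nontrivial case: Theorem~\ref{th:main} lists all real varieties of ED degree two, with no assumption on dimension, degree or singularities. We are not aware of an earlier classification of this kind for the Euclidean distance. A result in the same spirit is Huh's description of the varieties of maximum likelihood degree one \cite{Huh}. Several members of our list come from differential geometry, notably from the work of M\"unzner \cite{Mun}, of Ferus, Karcher and M\"unzner \cite{FKM}, and of Pinkall and Thorbergsson \cite{PT}.

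The paper is organized as follows. Section~\ref{sec:prel} collects the terminology, and Section~\ref{sec:fam} presents the three families with their distance formulas. In Section~\ref{sec:lines} we show that a normal line carries at most two focal points, each of which is either a fold or spherical. Section~\ref{sec:folds} treats the varieties with a fold or with only one focal point. Section~\ref{sec:main} treats the remaining ones and proves the classification. The application to convex sets is in Section~\ref{sec:convex}, and some remarks close the paper.

\section{Preliminaries}\label{sec:prel}
The scalar product $\langle\cdot,\cdot\rangle$ of $\R^n$ is extended bilinearly to $\C^n$. The norm $\|\cdot\|$ is applied to real vectors only. A \emph{real variety} is an irreducible variety $V\subseteq\C^n$ whose real points are Zariski dense. We often specify it by a Zariski dense real subset. The word \emph{generic} means outside a suitable proper algebraic subset. We use \cite{BCR} for semialgebraic geometry and \cite{CR,DT} for submanifold geometry.

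Let $N_V$ be the Zariski closure of the set of pairs $(p,\nu)$, where $p$ is a smooth point of $V$ and $\nu\perp T_pV$. It is irreducible of dimension $n$. The \emph{ED degree} of $V$ is the degree of the map $N_V\ni(p,\nu)\mapsto x=p+\nu\in\C^n$, and $p$ is called a \emph{critical point} of $x$. We regard $f:=\langle\nu,\nu\rangle$ as an algebraic function of $x$. Since $\langle\nu,dp\rangle=0$, we have
\begin{equation}\label{eq:eik}
p=x-\tfrac12\nabla f,\qquad \langle\nabla f,\nabla f\rangle=4f .
\end{equation}
In particular $f$ generates the function field of $N_V$, so the ED degree is the degree of $f$ over $\R(x)$.

\begin{lemma}\label{le:dict}
Every real analytic algebraic solution of $\|\nabla f\|^2=4f$ on a connected open set arises in this way from a real variety $V$. If $f$ is rational, then $V$ is an affine subspace.
\end{lemma}
\begin{proof}
Put $p(x)=x-\frac12\nabla f(x)$. The Jacobian of $p$ is symmetric, and differentiating the equation shows that it annihilates $\nabla f$. Hence $x-p(x)$ is normal to the image of $p$, and we let $V$ be the Zariski closure of this image.

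If $f$ is rational, then $\sqrt f$ is $1$-Lipschitz along generic lines, hence on its whole domain. For generic real $p,p'\in V$ and a generic unit normal $\nu$ at $p$, this gives $|t|\le\|p+t\nu-p'\|$ for all $t\in\R$. Thus $\langle p-p',\nu\rangle=0$, and $V=p+T_pV$.
\end{proof}

Adding to $f$ new variables on which it does not depend, or the squares of new variables, replaces $V$ by $V\times\R^k\times\{0\}$. We call such variables \emph{trivial}. Neither they nor similarities change the ED degree.

If $A$ and $\Delta$ are real rational functions and $\Delta$ is not a square, then the second equation in \eqref{eq:eik} for $f=A\pm\sqrt\Delta$ is equivalent, for either sign, to
\begin{equation}\label{eq:sys}
\langle\nabla A,\nabla\Delta\rangle=4\Delta,\qquad
\langle\nabla\Delta,\nabla\Delta\rangle=4\Delta\big(4A-\langle\nabla A,\nabla A\rangle\big).
\end{equation}

We will need one result on singularities, due to Flenner \cite{Fle}.

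\begin{theorem}\label{th:flenner}
A Weil divisor on a germ $X$ of a complex space with rational singularities is Cartier if its class in $H^2(X_{\rm reg},\mathbb Z)$ vanishes.
\end{theorem}

It will be applied only to the product of a ball with a nondegenerate quadric cone of dimension at least two.

\section{The three families}\label{sec:fam}
In the first two families $\Theta$ is a real symmetric matrix with eigenvalues in $(-1,1)$, and $T:=(I-\Theta)^{1/2}$. The choice $\Theta=0$ is always allowed.

\medskip\noindent{\bf Type I.} Let $m\ge1$ and $N\ge0$. Let $C_0,\dots,C_m$ be symmetric $N\times N$ matrices with $C_iC_j+C_jC_i=2\delta_{ij}I$ and $C_i\Theta+\Theta C_i=0$. Writing $C_e=\sum e_iC_i$, put
$$
V=\{(e,Ty)\in\R^{m+1}\times\R^N:\ \|e\|=1,\ C_ey=y\}.
$$
For $N=0$ this is a sphere. For $m=1$ and $N=2$ it is a M\"obius band in $\R^4$.

\medskip\noindent{\bf Type II.} Let $\Phi$ be a real quartic form which is not a square and satisfies $\|\nabla\Phi\|^2=4\|x\|^2\Phi$ and $\langle\Theta x,\nabla\Phi\rangle=0$. Put
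$$
V=\{Tx:\ x\in\R^n,\ 4\Phi(x)=\|x\|^4\}.
$$

\noindent{\bf Type III.} Let $q\ge1$. For $x=(x_1,y,x_2)\in\R\times\R^q\times\R$ write $\xi=x_2/\sqrt3$, and put
$$
V=\{x:\ (x_1-\xi)^3=(3\xi-x_1)\|y\|^2\}.
$$

\begin{remark}\label{re:iso}
The forms $\Phi$ are known. Their equation says that $F=8\Phi-\|x\|^4$ satisfies $\|\nabla F\|^2=16\|x\|^6$. By \cite{Tka}, either $\Phi=\|x'\|^2\|x''\|^2$ for an orthogonal splitting $x=(x',x'')$, or $F$ is the Cartan--M\"unzner polynomial of an isoparametric family with four principal curvatures. The first case gives the cones $\|x'\|=c\|x''\|$. In the second case $T^{-1}V$ is the cone over a focal submanifold, and by \cite{CCJ,Chi} the family is one of the Clifford examples of \cite{FKM} or one of two homogeneous examples. The $2\times k$ matrices of rank one belong here. The deformations of \cite{PT} give examples with $\Theta\ne0$.
\end{remark}

The first two families are exactly those whose squared distance can be written without a division.

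\begin{proposition}\label{pr:poly}
The varieties of types I and II have ED degree two, with
\begin{align}
f(u,y)&=\|u\|^2+1+\|y\|^2-\tfrac12\|Ty\|^2\pm\|2u+G(y)\|,\qquad G_i(y)=\tfrac12\langle Ty,C_iTy\rangle,\label{eq:fI}\\
f(x)&=\|x\|^2-\tfrac12\|Tx\|^2\pm\sqrt{\Phi(Tx)},\label{eq:fII}
\end{align}
respectively. Conversely, let $A$ and $\Delta$ be real polynomials satisfying \eqref{eq:sys}, where $\Delta\ge0$ is not a square. Then $A\pm\sqrt\Delta$ is one of these functions, up to a similarity and trivial variables.
\end{proposition}
\begin{proof}
We start with the converse. Both functions $A\pm\sqrt\Delta$ are nonnegative and have $1$-Lipschitz square roots, so $\deg A\le2$ and $\deg\Delta\le4$. After a translation, $A=\langle x,Mx\rangle+r^2$ with $M$ symmetric and $r\ge0$. By \eqref{eq:sys},
$$
4A-\|\nabla A\|^2=4r^2+4\langle x,(M-M^2)x\rangle\ge0,
$$
so the eigenvalues of $M$ lie in $[0,1]$. Let $x_a$ and $\nabla_a$ denote the components of $x$ and $\nabla$ in $\ker(M-aI)$, and give $x_a$ the weight $a$. The first equation in \eqref{eq:sys} says that every monomial of $\Delta$ has weight $2$. Separating the second equation by weights, we find that it is equivalent to
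\begin{equation}\label{eq:weights}
\|\nabla_a\Delta\|^2=16a(1-a)\|x_{1-a}\|^2\Delta\quad(0\le a<1),\qquad \|\nabla_1\Delta\|^2=16r^2\Delta .
\end{equation}
The variables of weight $0$ are therefore trivial, and we discard them.

Suppose that $r>0$, and rescale to $r=1$. Let $u$ collect the variables of weight $1$, and $y$ the others. By \eqref{eq:weights} and Lemma~\ref{le:dict}, for each $y$ the function $\frac14\Delta(\cdot,y)$ is the squared distance to an affine subspace. Its quadratic part does not depend on $y$, because $\Delta$ has weight $2$. The kernel of this quadratic part consists of trivial variables. After discarding them, we have
$$
\Delta=\|2u+G(y)\|^2,\qquad u\in\R^{m+1},
$$
where $m\ge1$ because $\Delta$ is not a square. The polynomial map $G$ has weight $1$ and degree at most $2$, so $\langle e,G(y)\rangle=\langle y,B_ey\rangle$ with $B_e$ symmetric and linear in $e$.

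Put $\Theta=2M-I$ on the $y$-space. For fixed $y$, the direction $e$ of $2u+G(y)$ is an arbitrary unit vector. Hence \eqref{eq:sys} is equivalent to
$$
\Theta B_e+B_e\Theta=0,\qquad 4B_e^2=I-\Theta^2\qquad(\|e\|=1).
$$
This says that $B_e=\frac12TC_eT$ with $C_e$ as in type I, and we obtain \eqref{eq:fI}. For the minus sign, the critical point given by \eqref{eq:eik} is $(e,\frac12T(I+C_e)Ty)$. These points fill the variety of type I.

Suppose now that $r=0$. Then the variables of weight $1$ are trivial, and we discard them too. With $\omega=\sqrt\Delta$ we have $\|\nabla_a\omega\|^2=4a(1-a)\|x_{1-a}\|^2$. Differentiation in the direction $\nabla_{1-a}\omega$ gives
$$
\nabla^2\omega(\nabla_a\omega,\nabla_{1-a}\omega)=4a(1-a)\langle x_{1-a},\nabla_{1-a}\omega\rangle .
$$
The left side is symmetric in $a$ and $1-a$. Thus every monomial of $\Delta$ has the same degree in $x_a$ as in $x_{1-a}$. Its degree is therefore twice its weight, and $\Delta$ is a quartic form.

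Put $\Theta=2M-I$ and $\Delta(x)=\Phi(Tx)$. For a quartic form, the weight condition reads $\langle\Theta x,\nabla\Phi\rangle=0$. The equations \eqref{eq:weights} become $\|\nabla_a\Phi\|^2=4\|x_{1-a}\|^2\Phi$, and these are the weight components of $\|\nabla\Phi\|^2=4\|x\|^2\Phi$. We obtain \eqref{eq:fII}. For the minus sign the critical point is $Tp_0(Tx)$, where $p_0$ is the critical point for $f_0=\frac12\|x\|^2-\sqrt\Phi$. The closure of the image of $p_0$ is the zero set of $f_0$, so the variety is of type II.

In both cases the conditions found are equivalent to \eqref{eq:sys}. Hence \eqref{eq:fI} and \eqref{eq:fII} always solve \eqref{eq:eik}, which proves the first statement.
\end{proof}

\begin{proposition}\label{pr:cubic}
The varieties of type III have ED degree two. With $R=x_1^2+\|y\|^2$,
\begin{equation}\label{eq:fIII}
f(x)=\frac{\|x\|^2}2-\frac{x_1\xi(\xi^2+3R)\pm\|y\|(R-\xi^2)^{3/2}}{2R}.
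\end{equation}
\end{proposition}
\begin{proof}
Let first $q=1$. Consider the unit speed circle $\gamma(s)=\frac12(\cos2s,\sin2s,\sqrt3)$ and its spherical involute
\begin{equation}\label{eq:inv}
c(s)=\gamma(s)\cos s-\gamma'(s)\sin s .
\end{equation}
At $c(s)$ we have $3\xi-x_1=\cos^3s$, $x_1-\xi=\cos s\sin^2s$ and $y=\sin^3s$, so $V$ is the cone over $c$. The vector $c'=-(\gamma+\gamma'')\sin s$ is orthogonal to $\gamma$ and $\gamma'$. Thus a generic $x$ has a critical point on the line through $c(s)$ exactly when it lies in the plane spanned by $\gamma(s)$ and $\gamma'(s)$, that is, when $x_1\cos2s+y\sin2s=\xi$. In that case
$$
x=2\xi\gamma+\eta\gamma',\qquad \eta^2=R-\xi^2,\qquad e^{2is}=\frac{(x_1+iy)(\xi-i\eta)}R,\qquad f=(2\xi\sin s+\eta\cos s)^2 .
$$
Expanding the last square gives \eqref{eq:fIII}. For $q\ge2$, replacing the scalar $y$ by a norm preserves \eqref{eq:eik}, and $\|y\|^2(R-\xi^2)$ is still not a square.
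\end{proof}

\section{The normal lines}\label{sec:lines}
From now until Theorem~\ref{th:main}, $V$ is a real variety of ED degree two. We write
$$
f=A+bw,\qquad w^2=Q,\qquad \Delta=b^2Q,
$$
where $A,b\in\R(x)$ and $Q$ is a nonconstant squarefree real polynomial. Its homogenization is denoted by $Q^h$.

A \emph{normal line} is a line $\ell:t\mapsto p+t\nu$, where $p$ is a real smooth point of $V$ and $\nu$ is a real unit normal at $p$. It lifts to $N_V$, and $f=t^2$ on the lift. Its \emph{focal points} are the points $z=p+r\nu$ for which $1/r$ is a nonzero eigenvalue of the shape operator of $\nu$.

For generic $\ell$, each such $r$ is an analytic function on the unit normal bundle near $(p,\nu)$. The kernel of $dp+r\,d\nu$ has constant dimension $m$, the multiplicity of the eigenvalue. We call $z$ \emph{spherical} if $dr$ vanishes identically on this kernel, and a \emph{fold} otherwise. By the Codazzi equation, a fold has $m=1$.

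\begin{lemma}\label{le:lines}
For a generic normal line $\ell$ the following statements hold.
\begin{itemize}
\item[(i)] At a fold $z$ we have $Q(z)=0$ and $\nabla Q(z)\ne0$. Near $z$ the functions $A$ and $\Delta$ are holomorphic, and $\Delta$ vanishes where $Q$ does.
\item[(ii)] Near a spherical focal point $z$, the focal points fill a submanifold $Z$ of codimension $m+1$, and $Q$ is the sum of the squares of $m+1$ local coordinates defining $Z$. Near $z$ the functions $A$ and $b$ are holomorphic, $b\ne0$, and $Q$ divides $\langle\nabla Q,\nabla Q\rangle$. If $Z$ is open in an affine subspace, then $A$ and $\Delta$ are invariant under all isometries that fix this subspace pointwise.
\item[(iii)] The complex projective closure of $\ell$ meets $\{Q^h=0\}$ only at the focal points, each with multiplicity two.
\item[(iv)] The distance $\delta(t)$ from $p+t\nu$ to its second critical point is real and $1$-Lipschitz. There is at most one focal point on each side of $p$. If there are two, then $\delta(t)>|t|$ between them and $\delta(t)<|t|$ beyond them.
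\end{itemize}
In particular, $\ell$ has one or two focal points, and $\deg Q$ is $2$ or $4$ accordingly.
\end{lemma}
\begin{proof}
(i) The critical set $t=r$ of the map $(p,\nu,t)\mapsto p+t\nu$ is transversal to the kernel of its differential, and the Jacobian has a simple zero there. So in local coordinates the map is $(\sigma,\tau)\mapsto(\sigma^2,\tau)$, and the lift of $\ell$ is transversal to $\sigma=0$. This accounts for both critical points. Hence $w$ is odd in $\sigma$. As $Q$ is squarefree, it is a unit times the target coordinate $\sigma^2$. The functions $A$ and $bw$ are the even and odd parts of the holomorphic function $t^2$. This proves (i), and it shows that $Q|_\ell$ has a double zero at $z$.

(ii) We have $dz=(dp+r\,d\nu)+\nu\,dr$, and the two terms are orthogonal. Thus $z$ has constant rank $n-1-m$, and $r$ descends to its image $Z$. Moreover $dr=\langle\nu,dz\rangle$, and $\|dz\|^2-dr^2$ is positive definite on $Z$. For $(x,t)$ near $(z,r)$, the function
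$$
Z\ni z'\mapsto\|x-z'\|^2-(t-r(z'))^2
$$
therefore has a unique critical point near $z$, which is nondegenerate. Let $\Gamma(x,t)$ be the critical value. It vanishes at $(p'+t\nu',t)$ for all normal lines near $\ell$.

The function $\Gamma$ is the squared Lorentzian distance to the spacelike graph of $r$. So it is critical along this graph, its transversal Hessian has signature $(m+1,1)$, and $\Gamma_{tt}<0$. By Weierstrass preparation, $\Gamma$ is a unit times $(t-\alpha(x))^2-\beta(x)$. Here $\alpha(z)=r\ne0$, and $\beta$ is a sum of $m+1\ge2$ squares of coordinates defining $Z$. Since $\beta$ is not a square and $f=(\alpha\pm\sqrt\beta)^2$, we get
$$
A=\alpha^2+\beta,\qquad\Delta=4\alpha^2\beta .
$$
Both $\beta$ and $Q$ are reduced, so $Q/\beta$ and $b$ are units. The divisibility follows from \eqref{eq:sys}. The invariance follows from the definition of $\Gamma$. As $\nu$ is not tangent to $Z$, the zero of $Q|_\ell$ at $z$ is double.

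(iii) The shape operator has real eigenvalues. At a complex point of $\ell$ which is not focal, the map $N_V\to\C^n$ is locally biholomorphic along the lift of $\ell$. So $Q$ is locally the square of a meromorphic function. Being reduced, it does not vanish there.

It remains to examine the point at infinity. Near $(p,\nu)$, the projection of $N_V$ to its second factor has constant rank. Let $\Sigma$ be its image. Since $d\langle p,\nu\rangle=\langle p,d\nu\rangle$, the function $s=\langle p,\nu\rangle$ descends to $\Sigma$, and $p-\nabla s(\nu)$ is normal to $\Sigma$. By dimension, $N_V$ contains all pairs $(\nabla s(\nu')+y,\nu')$ with $\nu'\in\Sigma$ and $y\perp T_{\nu'}\Sigma$. The map
$$
(\nu',y,\varepsilon)\mapsto(x,\varepsilon),\qquad x=\nu'+y+\varepsilon\nabla s(\nu'),
$$
is locally biholomorphic at $(\nu,0,0)$. For $\varepsilon\ne0$, the point $x/\varepsilon$ has the critical point $\nabla s(\nu')+y/\varepsilon$, and this branch extends the lift of $\ell$. Hence $Q(x/\varepsilon)$ is the square of a meromorphic germ at $(\nu,0)$. Since $Q^h(x,\varepsilon)$ is reduced and prime to $\varepsilon$, we conclude that $Q^h(\nu,0)\ne0$. We record for later use that, on this branch,
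\begin{equation}\label{eq:inf}
\varepsilon^2f(x/\varepsilon)=\langle\nu',\nu'\rangle\quad\text{is holomorphic at }(\nu,0).
\end{equation}

(iv) On the lift of $\ell$, $w$ is a real rational function of $t$. Changing its sign shows that the second critical point is also a real rational function of $t$. By \eqref{eq:eik} we have $|\delta'|\le1$, so the rational function $\delta^2$ has no real poles and $\delta$ is $1$-Lipschitz. On each half-line, $\delta(t)-|t|$ is therefore a nonincreasing function of $|t|$. It has finitely many zeros, hence at most one. By (i) and (ii), every focal point is such a zero.
\end{proof}

\section{Varieties with a fold or with one focal point}\label{sec:folds}
We first show that a single fold occurs for only one variety.

\begin{lemma}\label{le:onefold}
If a generic normal line has only one focal point and it is a fold, then $V$ is of type III with $q=1$, up to a similarity and trivial variables.
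\end{lemma}
\begin{proof}
All shape operators at a generic point have rank at most one. A linear space of such symmetric matrices has dimension at most one, so their common kernel is a hyperplane of the tangent space. Thus $V$ is locally swept out by a one-parameter family of affine subspaces $L_s$, its relative nullity leaves, and the normal space is constant along each of them. Let $H_s$ be the hyperplane spanned by $L_s$ and this normal space. A point has a critical point in $L_s$ exactly when it lies in $H_s$.

The pairs $(L_s,H_s)$ lie on an irreducible algebraic curve, and the ED degree counts its members whose hyperplane contains a generic point. The focal points lie on the envelope of the $H_s$ and fill a hypersurface, so the $H_s$ do not form a pencil. Hence they form a conic in the dual projective space, and $L_s$ is a rational function of $H_s$. In suitable orthonormal coordinates, $H_s=H_s'\times\R^{n-d}$. Either $d=2$ and the $H'_s$ are the tangent lines of a nondegenerate conic $\gamma$, or $d=3$ and they are the tangent planes of a quadric cone with vertex $0$. In the latter case let $\gamma$ be an oval cut out by this cone on the unit sphere.

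Let $s$ be the arc length of $\gamma$. Define isometries $J_s:\R^{d-1}\to H_s'$ by
$$
J_s(\theta)=\gamma+(\theta-s)\gamma'\quad(d=2),\qquad
J_s(\rho e^{i\theta})=\rho\big(\gamma\cos(\theta-s)+\gamma'\sin(\theta-s)\big)\quad(d=3).
$$
As $s$ varies, each point moves orthogonally to $H'_s$. The normal of $H_s$ is tangent to $V$ along $L_s$, so $L_s=(J_s\times I)L$ for a fixed affine subspace $L$.

Continue this identity along a complex loop which brings $(\gamma,\gamma')$ back and adds a period $\omega$ to $s$. Since $L_s$ returns, $L$ is invariant under the translation ($d=2$) or the rotation ($d=3$) of the first factor by $\omega$. Invariance under a nonzero translation, or under a rotation other than $\pm I$, implies invariance under all of them. Then $L$ is $\R^{d-1}\times L''$ or $\{0\}\times L''$, and $V$ is affine, which is excluded. So all periods vanish if $d=2$, and all periods lie in $\pi\mathbb Z$ if $d=3$.

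The case $d=2$ is impossible. An ellipse has its perimeter as a period. For a parabola, $\sqrt{1+\tau^2}\,d\tau$ has a nonzero residue at infinity. For the hyperbola $(\alpha\cosh\varphi,\beta\sinh\varphi)$ and $\varphi=i\tau$, we have $ds=i(\beta^2-(\alpha^2+\beta^2)\sin^2\tau)^{1/2}d\tau$. The loop around the two zeros nearest to $\tau=0$ has a nonzero period.

For $d=3$, let $\gamma$ be proportional to $(\alpha\cos\varphi,\beta\sin\varphi,1)$ with $\alpha\ge\beta>0$. For $\varphi=i\tau$,
$$
ds=i\,\frac{\big(\alpha^2\beta^2+\beta^2-(\alpha^2-\beta^2)\sinh^2\tau\big)^{1/2}}{1+\alpha^2+(\alpha^2-\beta^2)\sinh^2\tau}\,d\tau .
$$
If $\alpha>\beta$, the loop around the two real zeros of the numerator has a nonzero imaginary period. Hence $\gamma$ is a small circle. Its length is a period smaller than $2\pi$, so it equals $\pi$. Now $L$ is invariant under the half-turn, so $L=L'\times L''$ with $L'$ a linear subspace of $\R^2$. This subspace must be a line. After shifting $s$, we see that $V$ is the product of $L''$ and the cone over \eqref{eq:inv}.
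\end{proof}

\begin{lemma}\label{le:rot}
Suppose that a generic normal line has exactly one spherical focal point.
\begin{itemize}
\item[(i)] If it has no fold, then in suitable orthonormal affine coordinates $f(v,y)=\dist((v,\pm\|y\|),L)^2$ for an affine subspace $L$.
\item[(ii)] If it also has a fold, then $V$ is of type III, up to a similarity and trivial variables.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{le:lines}(ii), exactly one real irreducible factor $Q_0$ of $Q$ vanishes at the spherical point, and $Q_0$ divides $\|\nabla Q_0\|^2$. Its gradient vanishes at all its real zeros, so $Q_0$ does not vanish at a fold. By Lemma~\ref{le:lines}(iii), $Q_0$ is quadratic. Its singular locus $Z$ is therefore an affine subspace, say $y=0$ in coordinates $(v,y)$.

It follows that $A$, $\Delta$ and $Q$ are rational functions of $(v,\|y\|^2)$, and that $Q=\|y\|^2Q_1$. Putting $\rho=\|y\|$ turns $f$ into a solution $\varphi(v,\rho)$ of \eqref{eq:eik} which is rational in $v$, $\rho$ and $\sqrt{Q_1}$. In case (i), $Q_1$ is constant and Lemma~\ref{le:dict} applies.

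In case (ii), $Q_1$ is a quadratic which changes sign. So $\varphi$ belongs to a variety of ED degree two with a single fold. By Lemma~\ref{le:onefold}, $\varphi$ is given by \eqref{eq:fIII} with a scalar $y_0$ in place of $y$, up to trivial variables. Its discriminant $y_0^2(R-\xi^2)^3/(4R^2)$ vanishes on only one hyperplane, namely $y_0=0$. Since $\Delta$ vanishes on $Z$, we get $\rho=\pm y_0$. Thus $f$ is \eqref{eq:fIII}.
\end{proof}

\begin{lemma}\label{le:twofolds}
A generic normal line cannot have two folds.
\end{lemma}
\begin{proof}
Suppose that one does. Then every irreducible factor of $Q$ passes through a fold. By Lemma~\ref{le:lines}, every generic normal line has two folds, and $\Delta$ vanishes at the generic points of $\{Q=0\}$.

On $\{Q>0\}$ put $d_\pm=(A\pm\sqrt\Delta)^{1/2}$. By \eqref{eq:eik}, these functions are $1$-Lipschitz along generic segments in $\{Q\ge0\}$. They extend to $1$-Lipschitz functions on every convex open subset of $\{Q\ge0\}$. Let $V^\circ$ be the set of generic real points of $V$. For $p\in V^\circ$ and each focal point $p+r\nu$, Lemma~\ref{le:lines}(iv) gives
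\begin{equation}\label{eq:reach}
0<d_+(p)\le2|r| .
\end{equation}
Let $E$ be the set of limits of sequences $p_j\in V^\circ$ with $d_+(p_j)\to0$. It is closed, semialgebraic and disjoint from $V^\circ$.

\smallskip\emph{Step 1: if $Q(x)<0$, then $\dist(x,E)=\dist(x,V^\circ)$.} Let $p_0$ be a point of $\overline{V^\circ}$ nearest to $x$, and suppose that $p_0\notin E$. Choose $p_j\to p_0$ in $V^\circ$ such that $d_+(p_j)\ge4\kappa>0$ and the tangent projections $\Pi_j$ at $p_j$ converge to some $\Pi$.

Take a generic unit vector $e$ and follow the segment $p_j+se$ for $0\le s\le\kappa/2$. Up to the first zero of $Q$ we have $d_-\le s$ and $d_+\ge4\kappa-s$. At such a zero $d_-$ and $d_+$ would agree, so $Q>0$ on the whole segment. Let $p(s)$ be the nearer critical point, and $\Pi(s)$ the tangent projection at it. Both are bounded and meromorphic in $s$, hence continuous.

For all but finitely many $s$, Lemma~\ref{le:lines}(iv) gives $d_+(p(s))\ge4\kappa-2s\ge2\kappa$. By \eqref{eq:reach}, all principal curvatures at $p(s)$ are then at most $1/\kappa$ in absolute value. Hence $p'(s)=\Pi(s)e+O(s)$ and $\Pi'(s)=O(1)$, and so
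$$
p(s)=p_j+s\Pi_je+O(s^2),
$$
uniformly in $j$ and $e$. In the limit, $\dist(p_0+s\Pi e,V^\circ)=O(s^2)$ for every $e$. As $p_0$ is nearest to $x$, this forces $\Pi(x-p_0)=0$. Thus $x$ is a limit of points on normal lines. But $Q\ge0$ on normal lines, a contradiction. In particular $E$ is not empty.

\smallskip\emph{Step 2: $d_+\ge\dist(\cdot,E)$ at generic points of $\{Q>0\}$.} Such a point $x$ lies on the normal line of its farther critical point $p$. By Lemma~\ref{le:lines}(iv) it lies beyond a fold $z$. Since $z$ is a limit of points with $Q<0$, Step~1 gives $\dist(z,E)\le\|z-p\|$. Hence
$$
d_+(x)=\|x-z\|+\|z-p\|\ge\dist(x,E).
$$

\emph{Step 3: the reverse inequality holds on an open set.} Take a nonempty open part of $E$ which is a smooth manifold, and let $\pi$ be the nearest point projection onto it. Let $x_0$ be a generic point of this part. By Hardt's triviality theorem and the curve selection lemma, there is a semialgebraic arc $p(s)\to x_0$ in $V^\circ\cap\pi^{-1}(x_0)$ with $d_+(p(s))\to0$.

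Every point of the open ball with centre $p(s)$ and radius $\frac12\|p(s)-x_0\|$ is closer to $V^\circ$ than to $E$. By Step~1 these balls lie in $\{Q\ge0\}$. Their union contains a small truncated open circular cone with vertex $x_0$, around the tangent direction of the arc. On this cone $d_+$ is $1$-Lipschitz and tends to $0$ at $x_0$, so $d_+(x)\le\|x-x_0\|$. Thus $d_+\le\dist(\cdot,E)$ on a nonempty open subset of $\pi^{-1}(x_0)$. As this holds for generic $x_0$, the semialgebraic set on which the inequality holds has dimension $n$.

\smallskip Consequently $d_+=\dist(\cdot,E)$ on an open set. By \eqref{eq:eik}, the farther critical point of a generic point of this set lies in $E$. It also lies in $V^\circ$, which is impossible.
\end{proof}

\section{The classification}\label{sec:main}
There remains the case of two spherical focal points. To apply Proposition~\ref{pr:poly} we must exclude denominators such as $R$ in \eqref{eq:fIII}. We first show that such a denominator has a real zero. Call a complex algebraic hypersurface \emph{isotropic} if its normal vector $\zeta$ satisfies $\langle\zeta,\zeta\rangle=0$ at every smooth point.

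\begin{lemma}\label{le:iso}
If $B\subset\C^n$ is an isotropic hypersurface and $z_0\in B$, then $B$ has a real point $x$ with $\|x-\re z_0\|\le\|\im z_0\|$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, let $z$ minimize $\psi(z)=\|\im z\|+(\varepsilon^2+\|\re z-\re z_0\|^2)^{1/2}$ on $B$. It suffices to show that $z$ is real, for then we can compare with $\psi(z_0)$ and let $\varepsilon\to0$.

If $z$ is not real, then $d\psi=\re\langle\zeta,dz\rangle$ with $\|\re\zeta\|<1=\|\im\zeta\|$, so $\langle\zeta,\zeta\rangle\ne0$. The tangent cone of $B$ at $z$ is a complex cone of dimension $n-1$ on which $d\psi\ge0$. Hence it is the hyperplane $\zeta^\perp$. Locally $B$ is a finite branched cover of this hyperplane, and at distance $s$ from $z$ its sheets have height $o(s)$. Along a generic ray there are balls of radius proportional to $s$ without branch points. Cauchy's estimate on these balls shows that $\zeta^\perp$ is a limit of tangent hyperplanes of $B$. Thus $\langle\zeta,\zeta\rangle=0$, a contradiction.
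\end{proof}

\begin{lemma}\label{le:nopoles}
If a generic normal line $\ell$ has two spherical focal points, then $Q\ge0$, and $A$ and $b$ are polynomials.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:lines}, $Q$ is a quartic, each of its factors vanishes at a focal point, and
$$
\|\nabla Q\|^2=4QS
$$
for a polynomial $S$ of degree at most two. All real zeros of the squarefree polynomial $Q$ are singular, so $Q$ does not change sign. Hence $Q\ge0$ and $S=\|\nabla\sqrt Q\|^2\ge0$. Let $S^h$ be the homogenization of $S$ to degree two, and let $W$ be the space of real vectors along which $Q$ is invariant.

Call a point of $\{Q^h=0\}\subset\mathbb P^n$ \emph{nondegenerate} if near it $Q^h$ is a sum of squares of some local coordinates. We need two facts.
\begin{itemize}
\item[(a)] A real zero of $Q^h$ with $S^h>0$ is nondegenerate. Indeed, the splitting lemma writes $Q^h$ as a sum of squares plus a function $P$ of the remaining coordinates, of order at least three. The inequality $\|\nabla P\|^2\ge cP\ge0$, with $c>0$, forces $P=0$.
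\item[(b)] If $Q$ is constant on a real line with direction $e\notin W$, then the point at infinity of this line is nondegenerate. Otherwise $S^h(e,0)=0$ by (a), so $S$ is invariant along $e$. Then $\sqrt Q$ is bounded on every parallel line, and $e\in W$.
\end{itemize}

Let $X\to\mathbb P^n$ be the double cover $w^2=Q^h$. It is a normal variety. If $A$ or $b$ is not a polynomial, then $f$ has a pole along a prime divisor $D\subset X$ which does not lie over the hyperplane at infinity. The function $f$ is holomorphic at every finite point of the lift of $\ell$. Together with \eqref{eq:inf}, this shows that $D$ misses the complete lift of $\ell$. In particular $X$ is unramified at the generic point of $D$. Let $B\subset\C^n$ be the image of the affine part of $D$. Comparing the orders of the poles in \eqref{eq:eik} shows that $B$ is isotropic.

\smallskip\emph{Step 1: secants.} Let $Z_1,Z_2$ be the irreducible components of the singular locus of $\{Q^h=0\}$ that contain the focal points of $\ell$. They may coincide. On a line joining $z_1\in Z_1$ to $z_2\in Z_2$, the quartic $Q^h$ is the square of a quadratic form $h$. So the line lifts to $X$ by $w=\pm h$, and if $h\ne0$ its zeros are $z_1$ and $z_2$.

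Let $\F$ be the Zariski closure of the family of lifted secants near $\ell$, with the points $z_1,z_2$ marked. It is irreducible and complete, it maps onto $Z_1\times Z_2$, and it contains all generic normal lines. Its generic member misses $D$. By Hurwitz's theorem,
\begin{equation}\label{eq:hur}
\text{a member of $\F$ that meets $D$ at a point where $D$ is Cartier lies in $D$.}
\end{equation}
This applies at every point with $Q^h\ne0$, because $X$ is smooth there.

\smallskip\emph{Step 2: $D$ contains no nondegenerate point of $Z_1\cup Z_2$.} Here we identify a zero of $Q^h$ with the unique point of $X$ above it. Clearly $D$ contains neither $Z_1$ nor $Z_2$. Suppose that it contains a nondegenerate point $z\in Z_1$. Near $z$, the variety $X$ is the product of a quadric cone and a ball in $Z_1$. The divisor $D$ misses a neighbourhood of the vertex of the cone over some point of the ball. Hence its class in $H^2(X_{\rm reg},\mathbb Z)$ vanishes locally, and $D$ is Cartier at $z$ by Theorem~\ref{th:flenner}. A member of $\F$ joining $z$ to a point of $Z_2\setminus D$ now contradicts \eqref{eq:hur}. The case $z\in Z_2$ is the same.

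\smallskip\emph{Step 3: symmetry.} If $Q$ and $S$ have a common real zero, we take it as the origin and speak of the \emph{conical case}. Then $\sqrt Q=O(\|x\|^2)$, so $Q$ and $S$ are homogeneous. By the proof of (b), the real zero set of $S$ is $W$.

The complex translations along $W$, and in the conical case the dilations, act on $X$. Being connected, these groups preserve $Z_1$, $Z_2$ and $\F$. They also preserve $D$. Otherwise some translate of $D$ would pass through a generic point of a generic normal line. Steps~1 and~2 apply to this translate. It would contain the line by \eqref{eq:hur}, and hence its focal points, which is impossible.

\smallskip\emph{Step 4: every real point $x$ of $B$ is a common zero of $Q$ and $S$.} Suppose not. Take a point of $D$ above $x$. It is real because $Q\ge0$, so it is a limit of points on lifted generic normal lines.

We may slide the marked points of these lines along $W$ without leaving $\F$. So we may replace the lines by members through the same points which are orthogonal to $W$. In the conical case we may assume that $x$ and the lines lie in $W^\perp$, and we may also rescale each marked point. Each line can then be turned, within the plane that it spans, until it is orthogonal to the position vector of the given point. Passing to a limit, we obtain a real member $\lambda$ of $\F$ which meets $D$ above $x$, is orthogonal to $W$, and contains no finite common real zero of $Q$ and $S$.

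By (a), all finite real zeros of $Q$ on $\lambda$ are nondegenerate. If both marked points are at infinity, then $Q$ is constant on $\lambda$, and (b) applies. So at least one marked point is nondegenerate. If $Q(x)>0$, then $\lambda\subset D$ by \eqref{eq:hur}, contrary to Step~2. If $Q(x)=0$, then either $x$ is a marked point, or $Q$ vanishes on $\lambda$. In the latter case all real points of $\lambda$ are nondegenerate, so by connectedness they all lie in $Z_1$. In both cases $x$ contradicts Step~2.

\smallskip\emph{Step 5: conclusion.} By Lemma~\ref{le:iso}, $B$ has a real point. So we are in the conical case, and $B\cap\R^n\subseteq W$. Write $x'$ for the component of $x$ orthogonal to $W$, and put $\sigma(x)=\langle x',x'\rangle$. If $z\in B$, then every complex multiple of $z'$ lies in $B$, by Step~3. Lemma~\ref{le:iso} gives $\|\re z'\|\le\|\im z'\|$, and the same for all these multiples. Hence $\sigma(z)=0$.

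A spherical focal point lies outside $W$, and the Hessian of the form $Q$ has rank at least two there. So $\dim W^\perp\ge3$, and $B=\{\sigma=0\}$ is a normal quadric cone. The full preimage of $B$ meets the lift of $\ell$, so it is larger than $D$, and $D\to B$ is birational. By normality and Step~3, $w$ agrees on $D$ with a quadratic form $g(x')$.

A generic member of $\F$ misses $D$, so $w=-g$ at its two points over $B$. Thus $w+g=\mu\sigma$ on this member, for some number $\mu$. Evaluating at the marked points gives
$$
\mu=\frac{g(z_1)}{\sigma(z_1)}=\frac{g(z_2)}{\sigma(z_2)} .
$$
Since $z_1$ and $z_2$ vary independently, $\mu$ does not depend on the member. Then $w=\mu\sigma-g$ on $X$, and $Q$ is a square. This contradiction completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
A real variety has ED degree two if and only if it is similar to $V\times\R^k\times\{0\}$, where $k\ge0$ and $V$ is of type I, II or III.
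\end{theorem}
\begin{proof}
The listed varieties have ED degree two by Propositions~\ref{pr:poly} and~\ref{pr:cubic}. Conversely, by Lemma~\ref{le:lines} a generic normal line has one or two focal points. Two folds are excluded by Lemma~\ref{le:twofolds}. If there is exactly one fold, the variety is of type III by Lemma~\ref{le:onefold} or Lemma~\ref{le:rot}(ii). If there is no fold, then $A$ and $\Delta$ are polynomials and $\Delta\ge0$, by Lemma~\ref{le:rot}(i) or Lemma~\ref{le:nopoles}. Proposition~\ref{pr:poly} then gives type I or type II.
\end{proof}

\begin{remark}
Spheres are thus the only varieties of ED degree two with bounded real locus. By Remark~\ref{re:iso}, the hypersurfaces of ED degree two are the spheres, the cones $\|x'\|=c\|x''\|$ in dimension at least three, the cubics of type III, and the cylinders over these.
\end{remark}

\section{An application to projections onto convex sets}\label{sec:convex}
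We say that a map is \emph{computable with one square root} if it is computed by a finite decision tree which uses real constants, the four arithmetic operations and comparisons, and which takes at most one square root of a nonnegative number on each path.

\begin{theorem}\label{th:convex}
Let $K\subseteq\R^n$ be a nonempty closed convex set. The projection $P_K$ is computable with one square root if and only if there are finitely many open semialgebraic sets, with dense union, on each of which one of the following holds in suitable orthonormal affine coordinates:
\begin{itemize}
\item[(1)] $x=(z,w)$ and $\dist(x,K)=\dist((z,\|w\|),L)$ for an affine subspace $L$, where the block $w$ may be empty;
\item[(2)] $x=(x',z,z')$ with $x'\in\R^3$, and $\dist(x,K)^2=f(x')+\|z'\|^2$, where $f$ is a branch of \eqref{eq:fIII} with $q=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Given a tree, there are finitely many connected open semialgebraic sets with dense union on each of which the path is fixed and $f=\dist(\cdot,K)^2$ is analytic. On each of them $f$ has degree at most two over $\R(x)$. If it is rational, Lemma~\ref{le:dict} gives (1).

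Otherwise $f$ belongs to a variety of ED degree two, an open piece of which lies in $K$. By convexity, $P_K(x)$ is the nearest point of $K$ to every point of the ray from $P_K(x)$ through $x$. Hence this ray contains no focal point. By Lemma~\ref{le:lines}(iv), the normal line has only one. Lemma~\ref{le:rot}(i) and Lemma~\ref{le:onefold} give (1) and (2), respectively.

Conversely, assume the stated condition. By \eqref{eq:eik}, after subdividing the sets we have $P_K=\alpha+\beta\sqrt R$ on each of them, with $\alpha,\beta,R$ rational and $R>0$. To handle all inputs, fix a direction $e$ at which none of the polynomials involved has a vanishing leading form. For every $x$, the points $x+te$ with small $t>0$ lie in one of the sets, which can be found by rational operations and comparisons. By continuity, $P_K(x)$ is the limit of the corresponding formula as $t\downarrow0$. This limit is read off from boundedly many terms of the expansion in $t$. The only square root needed is that of the lowest nonzero coefficient of $R(x+te)$.
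\end{proof}

Case (1) is the reduction of \cite{FGN}. For the MESOC, $L$ runs through the linear spans of the faces of the monotone nonnegative cone in $\R^{p+1}$.

\begin{remark}
Case (2) does occur. In the coordinates $a=3\xi-x_1$ and $b=x_1-\xi$, the squared norm of $\R^3$ is $a^2+3ab+3b^2+y^2$, and the cubic is $b^3=ay^2$. For this norm, consider the convex power cone
$$
K=\{(a,b,y):\ a\ge0,\ y\ge0,\ 0\le b\le a^{1/3}y^{2/3}\}.
$$
Its boundary consists of a piece of the cubic and a planar sector,and its edges are two rays. So Theorem~\ref{th:convex} applies. On the region that projects to the curved piece, one solves $x_1\cos2s+y\sin2s=\xi$ and returns $\langle x,c(s)\rangle c(s)$, with $c$ as in \eqref{eq:inv}. This expression is rational in $\cos2s$ and $\sin2s$, so one square root suffices. The radicand $x_1^2+y^2-\xi^2$ is indefinite, and the formula cannot be obtained from (1).
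\end{remark}

\section{Final remarks}
We have determined all real varieties of ED degree two and all closed convex sets with a one-root projection. For convex sets, the passage from $w$ to $\|w\|$ is the only mechanism apart from a single cubic cone. Without convexity a second focal point is allowed, and this is where Clifford systems and isoparametric families enter.

Our arguments rely on the density of the real points, through the Lipschitz bound in Lemma~\ref{le:lines}(iv). They make no claim about complex varieties with few real points. They also leave open the varieties of ED degree three, and the projections that use several, possibly nested, square roots. The involute construction in Lemma~\ref{le:onefold} suggests that the latter class contains further exceptional cones.

\end{document}
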